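# Nesterov's ODE with Thermal Noise Fast-Forwards the Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We add thermal noise to the Su–Boyd–Candès ODE with friction $r/t$, $r>3$. We show that its position at time $t$ has nearly the law of the overdamped Langevin diffusion at time $t^2/(2r+2)$. The potential may be any convex function with a Lipschitz gradient and a normalizable Gibbs measure. If $R$ is the 2-Wasserstein distance from the initial law to equilibrium, the error at every time is at most $6rR/((r-3)t)$ in total variation and $2R/(r-3)$ in Wasserstein distance. The potential and the dimension enter only through $R$. By tuning $r$, one can therefore sample the diffusion at *any* prescribed time, within $\varepsilon$ in total variation, in running time $12R/\varepsilon$. In the worst case, no deterministic friction schedule improves on this order. The proof also gives a sharp, uniform-in-time Smoluchowski–Kramers estimate for the same potentials and initial laws of finite Fisher information. All results are in continuous time.

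## 1 Introduction

Many problems in statistics and physics involve a probability measure $\pi\propto e^{-f}$ on $\mathbb R^n$, where $f$ is convex. The basic dynamics attached to $\pi$ is the Langevin diffusion
$$dU_\tau=-\nabla f(U_\tau)\,d\tau+\sqrt2\,dB_\tau, \tag{1.1}$$
the counterpart of gradient flow at unit temperature. In optimization, gradient flow has an accelerated rival. Su, Boyd and Candès [1] modeled Nesterov's method [2] and its generalizations by
$$\ddot X+\frac rt\dot X+\nabla f(X)=0, \tag{1.2}$$
and proved that $f(X(t))-f^\star=O(1/t^2)$ for $r\ge3$. Adding the noise that balances the friction gives
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\frac rtV_t\,dt+\sqrt{\frac{2r}t}\,dB_t. \tag{1.3}$$

Acceleration is usually expressed by comparing two upper bounds on the distance to equilibrium. This paper compares the two evolutions themselves. For $r>3$, the law of $X_t$ follows the law of $U_\tau$ along the clock
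$$\tau=\frac{t^2}{2(r+1)}.$$
The agreement holds far from equilibrium, uniformly over convex potentials, and in total variation. Thus (1.3) reproduces the expectation of every bounded function of $U_\tau$. This conclusion has no analogue without noise, where two distinct points are always at total variation distance one.

Acceleration of convergence to $\pi$ by momentum was studied in [3]. A square-root speedup was proved in $L^2$ by Cao, Lu and Wang [4], interpreted through lifts by Eberle and Lörler [5], and proved in relative entropy by Lu [6]. See [7] for recent algorithmic work. These speedups concern the equilibrium and do not identify the transient law. Analogues of (1.2) on the space of measures [8, 9] require the score of the evolving density, whereas (1.3) uses only $\nabla f$. The term *fast-forwarding* comes from Apers and Sarlette [10], who speed up the transient evolution of reversible Markov chains with quantum walks.

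Transient laws are compared in the Smoluchowski–Kramers limit of large constant friction $\gamma$ [11, 12, 13]. The estimates there do not need convexity. They give errors of order $1/\gamma$ on bounded intervals of diffusion time, with constants that depend on the regularity of the force. Such constants are an obstacle in the regime of acceleration, where the friction is far below the highest frequency of the potential. To our knowledge, the estimates below are the first that are uniform over convex potentials.

Several ideas in the proofs come from earlier work. Our two energy functionals are modeled on those of [1]. Time rescaling between inertial systems and gradient flow appears in [14], and optimal-order error estimates from variational inequalities appear in [15]. The idea of pairing the velocity with an optimal transport map, and controlling the resulting second derivative by conditional entropy, is due to Lu [6]. We need that inequality for arbitrary comparison measures and with exact constants. We prove it by a coupling that requires no smoothness of the densities.

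**Assumptions and notation.** Throughout, $f$ is convex, $\nabla f$ is Lipschitz, and $\int e^{-f}<\infty$. The Lipschitz constant never enters our bounds. Let $\mathcal P_2$ be the probability measures with finite second moment, and $W$ the 2-Wasserstein distance. Write $\mathrm{TV}(\rho,\nu)=\sup_A|\rho(A)-\nu(A)|$, and let $\mathcal N$ be the standard Gaussian law. Set
$$H(\rho)=\mathrm{KL}(\rho\,\|\,\pi),\qquad I(\rho)=\int\Big\|\nabla\log\frac{d\rho}{d\pi}\Big\|^2d\rho .$$
Both processes start from the same law $\rho_0\in\mathcal P_2$, which may be a point mass. We write $\rho_t$ for the law of $X_t$, $\nu_\tau$ for the law of $U_\tau$, $\nu_\infty=\pi$, and $R=W(\rho_0,\pi)$.

## 2 Main results

Call any continuous deterministic function $\gamma:(0,\infty)\to(0,\infty)$ a *friction*, and consider
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma(t)V_t\,dt+\sqrt{2\gamma(t)}\,dB_t. \tag{2.1}$$
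Since $\gamma$ may be singular at zero, we define the solution in integral form. Put
$$\Gamma(t)=\exp\int_1^t\gamma,\qquad (Mg)(t)=\frac1{\Gamma(t)}\int_0^t\Gamma(u)g(u)\,du .$$
Let $Z_t=\tilde B_{\Gamma(t)^2}/\Gamma(t)$, where $\tilde B$ is a Brownian motion independent of $X_0$. Then $Z_t\sim\mathcal N$ for all $t>0$. We require
$$X_t=X_0+\int_0^tV_u\,du,\qquad V=Z-M\big(\nabla f(X)\big). \tag{2.2}$$
The kernel of $M$ is at most one, so Picard iteration gives a unique solution. It has locally bounded second moments, depends continuously on $X_0$ in $L^2$, and satisfies (2.1) for $t>0$. For constant friction, (2.2) amounts to taking $V_0\sim\mathcal N$ independent of $X_0$.

**Theorem 2.1.** *Let $\gamma(t)=r/t$ with $r>3$. For every $t>0$, with $\tau=t^2/(2r+2)$,*
$$\mathrm{TV}(\rho_t,\nu_\tau)\le\frac{6r}{r-3}\cdot\frac Rt, \tag{2.3}$$
$$W(\rho_t,\nu_\tau)\le\frac{2R}{\sqrt{(r+1)(r-3)}}, \tag{2.4}$$
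$$|H(\rho_t)-H(\nu_\tau)|\le27\Big(\frac r{r-3}\Big)^2\frac{R^2}{t^2}. \tag{2.5}$$

The constant in (2.3) stays bounded as $r\to\infty$. One can therefore fix the running time according to the desired accuracy and use $r$ to select the diffusion time. Restarting then gives joint laws at several times.

**Theorem 2.2.** *Fix $t>0$. For $\tau\in(0,\infty]$ let $r(\tau)=\max\{6,\ t^2/(2\tau)-1\}$.*

*(a) The solution of (1.3) with $r=r(\tau)$ satisfies $\mathrm{TV}(\rho_t,\nu_\tau)\le12R/t$.*

*(b) Let $0=\tau_0<\dots<\tau_m<\infty$. Run (1.3) for $m$ consecutive legs of duration $t$, using $r(\tau_j-\tau_{j-1})$ on leg $j$. Each leg restarts (2.2) from the current position with fresh noise. The joint law of the $m$ endpoints is within $12m(R+\sqrt2\sigma)/t$ in total variation of the law of $(U_{\tau_1},\dots,U_{\tau_m})$. Here $\sigma^2$ is the trace of the covariance of $\pi$.*

For Wasserstein accuracy $\varepsilon R$, take $r=3+2/\varepsilon$ in (2.4). The running time is then $\sqrt{(8+4/\varepsilon)\tau}$. The next theorem shows that the orders $R/\varepsilon$ and $\sqrt{\tau/\varepsilon}$ cannot be improved by another choice of friction. For total variation, this refers to the worst target time $\tau$.

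**Theorem 2.3.** *Let $n=1$, $f(x)=\lambda x^2/2$ and $\rho_0=N(R,1/\lambda)$ with $R>0$. Fix any friction and any $t>0$.*

*(a) If $R\le t$, $\tau\ge t^2$ and $\lambda=1/t^2$, then $\mathrm{TV}(\rho_t,\nu_\tau)\ge R/(20t)$.*

*(b) Let $0<\varepsilon\le1/20$ and $0<\tau<\infty$. If $W(\rho_t,\nu_\tau)\le\varepsilon R$ for every $\lambda>0$, then $t\ge\frac1{12}\sqrt{\tau/\varepsilon}$.*

Our last result concerns the classical overdamped limit.

**Theorem 2.4.** *Let $\gamma>0$ be constant and $I_0=I(\rho_0)<\infty$. Then*
$$\sup_{t>0}W(\rho_t,\nu_{t/\gamma})\le\frac{4\sqrt{I_0}}{\gamma^2},\qquad \sup_{t>0}\mathrm{TV}(\rho_t,\nu_{t/\gamma})\le\frac{7\sqrt{I_0}}\gamma .$$
*Over our class of potentials both bounds are sharp up to absolute constants, the second in the range $\sqrt{I_0}\le\gamma$.*

## 3 Proof of Theorem 2.1

The proof has three parts. We derive two differential inequalities, use them to compare the laws in Wasserstein distance, and then pass to total variation.

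We use the following standard facts about (1.1), which is the Wasserstein gradient flow of the displacement convex functional $H$ [16, Sections 2.4, 4.3, 10.4 and 11.2]. For $0\le a<b$ and $\rho\in\mathcal P_2$,
$$\tfrac12W^2(\nu_b,\rho)-\tfrac12W^2(\nu_a,\rho)\le(b-a)\big(H(\rho)-H(\nu_b)\big). \tag{3.1}$$
In particular, $H(\nu_\tau)$ and $W(\nu_\tau,\pi)$ are nonincreasing, and $H(\nu_\tau)\le R^2/(2\tau)$. Moreover, with $g(\tau)=\min\{R/\tau,\sqrt{I(\rho_0)}\}$ and $g(0)=\sqrt{I(\rho_0)}$,
$$H(\rho)\ge H(\nu_\tau)-g(\tau)W(\rho,\nu_\tau),\qquad W(\nu_a,\nu_b)\le\int_a^bg. \tag{3.2}$$

### 3.1 Two differential inequalities

Until the last step of this section we assume $H(\rho_0)<\infty$. The friction is arbitrary unless specified. Let $\mu_t$ be the law of $(X_t,V_t)$, and put
$$F(t)=H(\rho_t),\qquad K(t)=\mathrm{KL}(\mu_t\,\|\,\rho_t\otimes\mathcal N),\qquad E(t)=\mathrm{KL}(\mu_t\,\|\,\pi\otimes\mathcal N).$$
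The chain rule for relative entropy gives $E=F+K$. These quantities play the roles of potential, kinetic and total energy.

We write $\dot u\le w$ to mean that $u(t)-u(s)\le\int_s^tw$ for all $0<s<t$. Such inequalities can be added. They can also be multiplied by nonnegative $C^1$ functions using the product rule.

**Lemma 3.1.** *One has $E\le H(\rho_0)$ and*
$$\dot E\le-2\gamma K. \tag{3.3}$$
*Moreover, $E(0+)=H(\rho_0)$ and $K(0+)=0$.*

*Proof of Lemma 3.1.* Consider any solution of (2.1) on $[s,t]$ with finite second moments and $E(s)<\infty$. Approximate it by splitting. On each interval $J$ of a fine partition, first run the Hamiltonian flow of $f(x)+\|v\|^2/2$. Then hold $x$ fixed and run the Ornstein–Uhlenbeck part of (2.1).

The first operation is a bijection preserving $\pi\otimes\mathcal N$, so it preserves $E$. The second preserves $F$. By the Gaussian logarithmic Sobolev inequality, applied conditionally on $x$, it multiplies $K$ by at most $\exp(-2\int_J\gamma)$. Hence $E$ decreases by at least $2\int_J\gamma$ times the new value of $K$.

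The drift is Lipschitz and the noise is additive, so the splitting converges in $L^2$ as the mesh tends to zero. Relative entropy is jointly lower semicontinuous under weak convergence, and hence so are $E$ and $K$. Fatou's lemma gives $E(t)+2\int_s^t\gamma K\le E(s)$.

Apply this to the solution started at time $\delta$ from $(X_0,Z_\delta)$, whose initial entropy is $H(\rho_0)$. By Gronwall's inequality, it converges in $L^2$ to the solution of (2.2) as $\delta\downarrow0$. Thus $E(t)\le H(\rho_0)$ for every $t>0$, and (3.3) follows. Finally, $\liminf_{t\downarrow0}F(t)\ge H(\rho_0)$ by lower semicontinuity, which gives both limits. ∎

Fix $\nu\in\mathcal P_2$ with $H(\nu)<\infty$. Let $T_t$ be the Brenier map from $\rho_t$ to $\nu$, and define
$$D(t)=\tfrac12W^2(\rho_t,\nu),\qquad P(t)=\mathbb E\langle V_t,\,X_t-T_t(X_t)\rangle .$$
Coupling $X_{t+h}$ with $T_t(X_t)$ shows that, for both signs of $h$,
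$$D(t+h)\le D(t)+hP(t)+o(|h|). \tag{3.4}$$
Since $D$ is locally Lipschitz, $\dot D=P$ almost everywhere.

**Lemma 3.2.** *One has $|P|\le2\sqrt{KD}$, hence $P(0+)=0$, and*
$$\dot P\le-\gamma P+H(\nu)-F+2K. \tag{3.5}$$

The coupling behind (3.4) is too crude at second order. We improve it by letting nearby particles exchange their targets around small closed polygons.

**Lemma 3.3.** *Let $(X,V)$ have a density and finite second moments. Let $T=\nabla\varphi$ be the Brenier map from the law of $X$ to $\nu$, and set $Y=T(X)$. Let $A$ be the Alexandrov Hessian of $\varphi$ at $X$, and let $\Sigma=\mathrm{Cov}(V\mid X)$.*

*For every integer $k\ge2$ there are random variables $Y_h\sim\nu$, built from $(X,V)$ and independent auxiliary randomness, such that $Y_h\to Y$ in $L^2$ and*
$$\liminf_{h\downarrow0}\frac{\mathbb E\|X+hV-Y\|^2-\mathbb E\|X+hV-Y_h\|^2}{h^2}\ge\Big(1-\frac1k\Big)\mathbb E\operatorname{tr}(\Sigma A). \tag{3.6}$$

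*Proof of Lemma 3.3.* Let $V_1=V,V_2,\dots,V_k$ be conditionally independent and identically distributed given $X$. Write $p(x,v_1,\dots,v_k)$ for the joint density. Set
$$\bar v=\frac1k\sum_iv_i,\qquad \xi_i=v_i-\bar v,\qquad x_1=x,\qquad x_{i+1}=x_i+h\xi_i,$$
so that $x_{k+1}=x_1$. The linear map
$$S_h(x,v_1,\dots,v_k)=(x_2,v_2,\dots,v_k,v_1)$$
preserves volume, and its $k$th power is the identity. Hence $p_h=\min_{0\le i<k}p\circ S_h^i$ is invariant under $S_h$ and is at most $p$. Since $p\circ S_0=p$, we have $p_h\to p$ in $L^1$.

Set $Y_h=T(x_2)$ with conditional probability $p_h/p$, and $Y_h=T(x_1)$ otherwise. The invariance of $p_h$ shows that $Y_h\sim\nu$. Alexandrov's theorem [17, Theorem 14.25] gives, at almost every interior point $x$ of the domain of $\varphi$,
$$\partial\varphi(x+z)=T(x)+Az+o(\|z\|), \tag{3.7}$$
with $A$ symmetric and positive semidefinite. Thus $Y_h\to Y$ in probability. The laws agree, so the convergence also holds in $L^2$.

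Since $x_1+hv_1=x_2+h\bar v$, the numerator in (3.6) equals
$$2\int p_h\,\langle x_2+h\bar v,\,T(x_2)-T(x_1)\rangle .$$
Average the integrand over the powers of $S_h$. The terms containing $\bar v$ telescope, leaving
$$\frac2k\int p_hc_h,\qquad c_h=-\sum_{i=1}^k\langle T(x_i),\,x_{i+1}-x_i\rangle .$$
Convexity of $\varphi$ gives $c_h\ge0$. By (3.7) and $\sum_i\xi_i=0$,
$$\frac{c_h}{h^2}\longrightarrow-\sum_{j<i}\langle A\xi_j,\xi_i\rangle=\frac12\sum_i\langle A\xi_i,\xi_i\rangle .$$
Finally, $\mathbb E[\xi_i\xi_i^{\mathsf T}\mid X]=(1-1/k)\Sigma$. Fatou's lemma, along subsequences on which $p_h\to p$ almost everywhere, proves (3.6). ∎

*Proof of Lemma 3.2.* Fix $t>0$ and use the notation of Lemma 3.3 for $(X,V)=(X_t,V_t)$. This pair has a density because $E(t)<\infty$. Gaussians maximize entropy at given covariance, so
$$2K\ge\mathbb E\big[\|V\|^2-n-\log\det\Sigma\big]\ge\mathbb E\big\|\mathbb E[V\mid X]\big\|^2. \tag{3.8}$$
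The bound on $|P|$ follows from the Cauchy–Schwarz inequality.

For $h>0$, equation (2.1) gives
$$X_{t+h}=X+hV-\frac{h^2}2\big(\nabla f(X)+\gamma(t)V\big)+N_h+o_{L^2}(h^2).$$
Here $N_h=\int_t^{t+h}(t+h-u)\sqrt{2\gamma(u)}\,dB_u$ is centered, is independent of $(X,V,Y_h)$, and has second moment $O(h^3)$. Couple $X_{t+h}$ with $Y_h$, apply Lemma 3.3, and let $k\to\infty$. This yields
$$\limsup_{h\downarrow0}\frac{D(t+h)-D(t)-hP(t)}{h^2/2}\le\mathbb E\big[\|V\|^2-\operatorname{tr}(\Sigma A)+\langle\nabla f(X),Y-X\rangle\big]-\gamma P .$$

To bound the expectation, we use
$$\operatorname{tr}(\Sigma A)\ge n+\log\det\Sigma+\log\det A,\qquad \langle\nabla f(X),Y-X\rangle\le f(Y)-f(X).$$
McCann's change of variables theorem [18] states that the densities satisfy $\rho_t(X)=\nu(Y)\det A$ almost surely. Consequently,
$$\mathbb E[f(Y)-f(X)-\log\det A]=H(\nu)-F .$$
Together with (3.8), this shows that at every $t>0$,
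$$\limsup_{h\downarrow0}\frac{D(t+h)-D(t)-hP(t)}{h^2/2}\le\alpha(t)-\gamma(t)P(t),\qquad \alpha=H(\nu)-F+2K. \tag{3.9}$$

It remains to integrate (3.9). Work on a compact interval in $(0,\infty)$. The function $\alpha$ is bounded and measurable. By the Vitali–Carathéodory theorem, there are bounded lower semicontinuous functions $b>\alpha$ that are arbitrarily close to $\alpha$ in $L^1$. Let $Q$ be any solution of $(\Gamma\dot Q)'=\Gamma b$. Lower semicontinuity gives, at every interior point,
$$\liminf_{h\downarrow0}\frac{Q(t+h)-Q(t)-h\dot Q(t)}{h^2/2}\ge b(t)-\gamma(t)\dot Q(t).$$
At an interior local minimum of $D-Q$, (3.4) would force $P=\dot Q$. Then (3.9) would give $\alpha\ge b$, so there is no such minimum.

We may add to $Q$ any multiple of $s(t)=\int_1^t1/\Gamma$. It follows that $D-Q$ is a concave function of $s$. By (3.4), $\Gamma(P-\dot Q)$ is a supergradient of this function at each interior point, and so it is nonincreasing. Thus $(\Gamma P)'\le\Gamma b$. Letting $b\to\alpha$ in $L^1$ proves (3.5). ∎

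### 3.2 Wasserstein distance

With (3.3) and (3.5), the energy argument of [1] carries over with its original constants. The next lemma is that argument in the entropic setting of [6].

**Lemma 3.4.** *For $\gamma(t)=r/t$ with $r>3$,*
$$F(t)\le\frac{(r-1)^2R^2}{2t^2},\qquad \int_0^\infty tK(t)\,dt\le\frac{(r-1)R^2}{2(r-3)} .$$

*Proof of Lemma 3.4.* Take $\nu=\pi$ and consider
$$\mathcal E=t^2E+(r-1)tP+(r-1)^2D .$$
The bound on $|P|$ gives $\mathcal E\ge t^2F$. Inequalities (3.3) and (3.5) give $\dot{\mathcal E}\le-(r-3)tF$. Since $\mathcal E(0+)=(r-1)^2R^2/2$, we obtain the first claim and
$$\int_0^\infty tF\,dt\le\frac{(r-1)^2R^2}{2(r-3)} .$$
The second claim follows by integrating $(t^2E)'\le2tF-2(r-1)tK$. ∎

We now let the comparison measure move. For a general friction, define
$$\theta=M1,\qquad \tau(t)=\int_0^t\theta .$$
Note that $(Mg)'=g-\gamma Mg$, and in particular $\dot\theta=1-\gamma\theta$.

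**Lemma 3.5.** *For every friction and every $t>0$,*
$$W^2(\rho_t,\nu_{\tau(t)})\le4\int_0^t\big(\dot\theta\,MK+M(\dot\theta K)\big).$$

*Proof of Lemma 3.5.* Integrating (3.5) from zero gives, for every admissible $\nu$,
$$P\le\theta H(\nu)-MF+2MK. \tag{3.10}$$
The function $\Delta(t)=\frac12W^2(\rho_t,\nu_{\tau(t)})$ is locally Lipschitz on $(0,\infty)$ and tends to zero at the origin. Fix $t$ and take $\nu=\nu_{\tau(t)}$. By (3.1) and (3.4), for $h>0$,
$$\Delta(t+h)-\Delta(t)\le\big(\tau(t+h)-\tau(t)\big)\big(F(t+h)-H(\nu_{\tau(t+h)})\big)+hP(t)+o(h).$$
Almost every $t$ is both a point of differentiability of $\Delta$ and a Lebesgue point of $F-H(\nu_{\tau(\cdot)})$. At such a point, divide by $h$ and let $h\downarrow0$ along a suitable sequence. After substituting (3.10), the terms in $H(\nu)$ cancel:
$$\dot\Delta\le\theta F-MF+2MK=(\theta E-ME)-\theta K+3MK .$$

Since $(\Gamma\theta)'=\Gamma$, multiplying (3.3) by $\Gamma\theta$ and integrating gives
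$$\theta E-ME\le-2M(\gamma\theta K)=-2MK+2M(\dot\theta K).$$
Hence $\dot\Delta\le MK-\theta K+2M(\dot\theta K)$. On the other hand,
$$(\theta\,MK)'=\theta K-MK+2\dot\theta\,MK .$$
Adding the last two relations yields
$$(\Delta+\theta\,MK)'\le2\dot\theta\,MK+2M(\dot\theta K).$$
Integrate from zero and discard the nonnegative term $\theta\,MK$. ∎

### 3.3 Total variation

Closeness in $W$ does not by itself imply closeness in total variation. We show that $\rho_t$ also has nearly the entropy of $\nu_\tau$, and then use the strict convexity of entropy under mixing.

For smooth $\gamma$, set $\Lambda=\Gamma^{2/3}$ and $\beta=\gamma\dot\Lambda-\ddot\Lambda$. For a fixed $\nu$, consider a second energy
$$\tilde{\mathcal E}=\Lambda\big(E-H(\nu)\big)+\dot\Lambda P+\beta D .$$
By (3.3) and (3.5),
$$\dot{\tilde{\mathcal E}}\le(3\dot\Lambda-2\gamma\Lambda)K+(\ddot\Lambda-\gamma\dot\Lambda+\beta)P+\dot\beta D=\dot\beta D. \tag{3.11}$$

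**Lemma 3.6.** *Fix $t$ with $\beta(t)\ge0$. Suppose that $g,d,J\ge0$ satisfy*
$$H(\rho)\ge H(\nu)-gW(\rho,\nu)\ \text{ for all }\rho\in\mathcal P_2,\qquad W(\rho_t,\nu)\le d,\qquad \tilde{\mathcal E}(t)\le\Lambda(t)J .$$
*Put $S=gd+J+\frac49\gamma(t)^2d^2$. Then*
$$F(t)-H(\nu)\le2S,\qquad \mathrm{TV}(\rho_t,\nu)^2\le\tfrac52S .$$

*Proof of Lemma 3.6.* Let $\ell=E(t)-H(\nu)+gd$. The first two hypotheses give $\ell\ge K(t)$, so $|P(t)|\le d\sqrt{2\ell}$. Since $\dot\Lambda/\Lambda=2\gamma/3$, the third gives
$$\ell\le gd+J+\tfrac23\gamma d\sqrt{2\ell}\le S+\ell/2 .$$
Thus $\ell\le2S$, which proves the first claim.

Let $\bar\rho=(\rho_t+\nu)/2$. Transporting only half of the mass shows that $W(\bar\rho,\nu)\le d/\sqrt2$. By Pinsker's inequality,
$$\begin{aligned}\mathrm{TV}(\rho_t,\nu)^2&\le\mathrm{KL}(\rho_t\,\|\,\bar\rho)+\mathrm{KL}(\nu\,\|\,\bar\rho)=F(t)+H(\nu)-2H(\bar\rho)\\&\le F(t)-H(\nu)+\sqrt2\,gd\le\ell+(\sqrt2-1)gd\le\tfrac52S .\end{aligned}$$
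∎

*Proof of Theorem 2.1.* For $\gamma=r/t$ we have $\Gamma=t^r$, $\theta=t/(r+1)$ and $\tau(t)=t^2/(2r+2)$. Lemmas 3.5 and 3.4 and Fubini's theorem give
$$W^2(\rho_t,\nu_{\tau(t)})\le\frac8{r+1}\int_0^\infty MK=\frac8{r^2-1}\int_0^\infty uK(u)\,du\le\frac{4R^2}{(r+1)(r-3)} .$$
This is (2.4).

Now fix $t$, take $\nu=\nu_{\tau(t)}$, and set $a=2r/3>2$. Then $\Lambda(u)=u^a$ and $\beta(u)=bu^{a-2}$, where $b=2r(r+3)/9\le a^2$. In particular, $\tilde{\mathcal E}(0+)=0$.

Parametrize earlier times by $u=te^{-z/(a-2)}$ with $z\ge0$. By (2.4) and (3.2),
$$W(\rho_u,\nu)\le\frac{2R}{r-3}+2R\log\frac tu=\frac{(2+3z)R}{r-3} .$$
Write $q=rR/((r-3)t)$. Integrating (3.11) yields
$$\frac{\tilde{\mathcal E}(t)}{\Lambda(t)}\le\frac{a^2}{t^2}\cdot\frac{R^2}{2(r-3)^2}\int_0^\infty(2+3z)^2e^{-z}\,dz=\frac{68}9q^2 .$$
Apply Lemma 3.6 with this value of $J$, with $g=R/\tau(t)$, and with $d$ equal to the right side of (2.4). We have
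$$gd=4\sqrt{\frac{r+1}{r-3}}\,\frac{R^2}{t^2}\le4q^2,\qquad \frac49\gamma(t)^2d^2\le\frac{16}9q^2 .$$
Therefore $S\le40q^2/3$. This gives (2.3) and $H(\rho_t)-H(\nu_\tau)\le27q^2$.

Finally, let $\rho_0\in\mathcal P_2$ be arbitrary. Start both processes from $\nu_\delta$ instead. This law has finite entropy and satisfies $W(\nu_\delta,\pi)\le R$. As $\delta\downarrow0$, the resulting law of $X_t$ converges to $\rho_t$ in $W$. The resulting law of $U_\tau$ is $\nu_{\tau+\delta}$, which converges to $\nu_\tau$ and satisfies $H(\nu_{\tau+\delta})\le H(\nu_\tau)$.

By lower semicontinuity, the bounds just proved pass to the limit, as does the first bound of Lemma 3.4. The remaining half of (2.5) follows from (3.2), which gives $H(\nu_\tau)-H(\rho_t)\le gd\le4q^2$. ∎

## 4 Proof of Theorem 2.2

*Proof of Theorem 2.2.* If $\tau\le t^2/14$, then $r\ge6$ and $\tau=t^2/(2r+2)$, so (a) follows from (2.3). Otherwise $r=6$, and
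$$H(\rho_t)\le\frac{25R^2}{2t^2},\qquad H(\nu_\tau)\le\frac{7R^2}{t^2} .$$
Pinsker's inequality and the triangle inequality through $\pi$ then give $\mathrm{TV}(\rho_t,\nu_\tau)\le5R/t$.

For (b), apply (a) with a point mass as the initial law. Started from $x$, the transition kernel of leg $j$ is within $12W(\delta_x,\pi)/t$ of the corresponding Langevin kernel. Replacing the kernels one at a time bounds the total error by
$$\frac{12}t\sum_{j=1}^m\int W(\delta_x,\pi)\,d\nu_{\tau_{j-1}}(x).$$
By the Cauchy–Schwarz and triangle inequalities, each integral is at most $W(\nu_{\tau_{j-1}},\pi)+\sqrt2\sigma\le R+\sqrt2\sigma$. ∎

## 5 Proof of Theorem 2.3

By Lemma 3.1, a solution started from $\pi$ keeps that law. Linearity therefore gives
$$\rho_t=N\big(Rm_\lambda(t),1/\lambda\big),\qquad \nu_\tau=N\big(Re^{-\lambda\tau},1/\lambda\big),$$
where $\dot m_\lambda=-\lambda Mm_\lambda$ and $m_\lambda(0)=1$. The quantity $\dot m_\lambda^2+\lambda m_\lambda^2$ is nonincreasing, so $|m_\lambda|\le1$. Since $\theta(u)\le u$,
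$$1-m_\lambda(t)\le\lambda\int_0^t\theta\le\frac{\lambda t^2}2. \tag{5.1}$$
The next lemma measures how far $m_\lambda(t)$ is from being exponential in $\lambda$.

**Lemma 5.1.** *If $m_\lambda$ and $m_{2\lambda}$ are positive on $[0,t]$, then*
$$\log\frac{m_\lambda(t)^2}{m_{2\lambda}(t)}\ge\frac{2\,(1-m_\lambda(t))^3}{3\lambda t^2} .$$

*Proof of Lemma 5.1.* The function $y_\lambda=-\dot m_\lambda/(\lambda m_\lambda)$ satisfies $y_\lambda=\theta+\lambda M(y_\lambda^2)$. Hence $y_\lambda\ge\theta$, and
$$y_{2\lambda}-y_\lambda=\lambda M(y_{2\lambda}^2)+\lambda M\big((y_{2\lambda}+y_\lambda)(y_{2\lambda}-y_\lambda)\big).$$
This is a linear Volterra equation with a bounded nonnegative kernel and a nonnegative source. It follows that $y_{2\lambda}-y_\lambda\ge\lambda M(\theta^2)$.

Since $\dot\theta\le1$, we have $(\Gamma\theta^3)'=\Gamma\theta^2(1+2\dot\theta)\le3\Gamma\theta^2$. Thus $M(\theta^2)\ge\theta^3/3$. By Hölder's inequality,
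$$\log\frac{m_\lambda(t)^2}{m_{2\lambda}(t)}=2\lambda\int_0^t(y_{2\lambda}-y_\lambda)\ge\frac{2\lambda^2}{3t^2}\Big(\int_0^t\theta\Big)^3 .$$
Now apply (5.1). ∎

*Proof of Theorem 2.3.* In (a), inequality (5.1) gives $m_\lambda(t)\ge1/2$, while $e^{-\lambda\tau}\le1/e$. The two Gaussians have standard deviation $t$, and their means differ by at least $0.132R$. With $\Phi$ the normal distribution function,
$$\mathrm{TV}(\rho_t,\nu_\tau)\ge2\Phi(0.066R/t)-1\ge\frac R{20t} .$$

In (b), the hypothesis says that $|m_\lambda(t)-e^{-\lambda\tau}|\le\varepsilon$ for all $\lambda>0$. We first check that $m_\lambda>0$ on $[0,t]$ for $\lambda\le2/\tau$. Otherwise, take the smallest such $\lambda$ for which a zero occurs. Then $m_\lambda\ge0$ by continuity, and $m_\lambda(t)\ge e^{-2}-\varepsilon>0$. The zero is therefore interior and double. This is impossible for a nonzero solution of $\ddot m+\gamma\dot m+\lambda m=0$.

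Apply Lemma 5.1 with $\lambda=1/\tau$. Since $1-m_\lambda(t)\ge0.58$,
$$0.13\,\frac\tau{t^2}\le2\log(1+e\varepsilon)-\log(1-e^2\varepsilon)\le18\varepsilon .$$
Hence $t^2\ge\tau/(144\varepsilon)$. ∎

## 6 Proof of Theorem 2.4

For constant friction, $\dot\theta(t)=e^{-\gamma t}$. The integrand in Lemma 3.5 is then concentrated near the origin, and a crude bound on $K$ suffices.

**Lemma 6.1.** *If $I_0<\infty$, then $H(\rho_0)<\infty$ and $K(t)\le I_0t^2/2$.*

*Proof of Lemma 6.1.* Inequality (3.2) with $\tau=0$ and $\rho=\pi$ gives $H(\rho_0)\le R\sqrt{I_0}$. Let $w(t)=W(\rho_t,\rho_0)$. By Lemma 3.1 and (3.2),
$$K\le H(\rho_0)-F\le\sqrt{I_0}\,w .$$
The bound on $|P|$ with $\nu=\rho_0$ gives $\dot w\le\sqrt{2K}\le(2\sqrt{I_0}\,w)^{1/2}$ almost everywhere. Thus $w(t)\le\sqrt{I_0}\,t^2/2$, and the claim follows. ∎

*Proof of Theorem 2.4.* Lemma 6.1 gives $MK\le I_0t^2/(2\gamma)$ and $M(\dot\theta K)\le e^{-\gamma t}I_0t^3/6$. By Lemma 3.5,
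$$W^2(\rho_t,\nu_{\tau(t)})\le8I_0/\gamma^4 .$$
Since $0\le t/\gamma-\tau(t)\le\gamma^{-2}$, inequality (3.2) gives the Wasserstein bound with constant $2\sqrt2+1<4$.

For total variation, fix $t$ and take $\nu=\nu_{t/\gamma}$. Up to a common constant factor, $\Lambda(u)=e^{2\gamma u/3}$ and $\beta=\frac29\gamma^2\Lambda$. Write $x=\gamma t$. By (3.2) and the Wasserstein bound,
$$\tilde{\mathcal E}(0+)\le\frac{I_0}{\gamma^2}\Big(x+\frac{x^2}9\Big),\qquad W(\rho_u,\nu)\le\frac{\sqrt{I_0}}{\gamma^2}\big(4+\gamma(t-u)\big)\quad(u\le t).$$
Integrating (3.11) therefore gives
$$\frac{\tilde{\mathcal E}(t)}{\Lambda(t)}\le\frac{I_0}{\gamma^2}\Big[e^{-2x/3}\Big(x+\frac{x^2}9\Big)+\frac19\int_0^\infty\Big(4+\frac{3z}2\Big)^2e^{-z}\,dz\Big]\le\frac{5I_0}{\gamma^2} .$$
Apply Lemma 3.6 with $g=\sqrt{I_0}$ and $d=4\sqrt{I_0}/\gamma^2$. Then $S\le17I_0/\gamma^2$, which proves the second bound.

For sharpness, take the Gaussian example of Section 5 with $\lambda=\gamma^2$ and $t=1/\gamma$. Here $\sqrt{I_0}=\gamma^2R$. The Wasserstein error is at least $0.132\sqrt{I_0}/\gamma^2$. If $\sqrt{I_0}\le\gamma$, Theorem 2.3(a) shows that the total variation error is at least $\sqrt{I_0}/(20\gamma)$. ∎

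## 7 Discussion

In [1], the parameter $r$ governs the constant in a convergence rate. With thermal noise it has a further meaning: it determines which time of the Langevin diffusion is being sampled. For $r\ge6$, the total variation error is $O(R/t)$ whichever time is chosen.

Two questions remain open here. First, our bounds concern the running time of a continuous process, and we make no claim about the number of gradient evaluations needed to discretize it. The comparison uses only the inequalities of Section 3.1, so a numerical scheme satisfying discrete versions of them would be a natural candidate.

Second, Theorem 2.3 shows that the order $R/t$ is optimal uniformly in the target time. It does not rule out a smaller total variation error when $\tau$ is much less than $t^2$.

## References

[1] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *NIPS*, 2014, with supplementary materials. Extended version: *J. Mach. Learn. Res.*, 17(153), 2016.

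[2] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27, 1983.

[3] Y.-A. Ma, N. Chatterji, X. Cheng, N. Flammarion, P. Bartlett, and M. I. Jordan. Is there an analog of Nesterov acceleration for gradient-based MCMC? *Bernoulli*, 27, 2021.

[4] Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 247, 2023.

[5] A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.

[6] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.

[7] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

[8] A. Taghvaei and P. Mehta. Accelerated flow for probability distributions. *ICML*, 2019.

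[9] Y. Wang and W. Li. Accelerated information gradient flow. *J. Sci. Comput.*, 90, 2022.

[10] S. Apers and A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. *Quantum Inf. Comput.*, 19, 2019.

[11] E. Nelson. *Dynamical Theories of Brownian Motion*. Princeton University Press, 1967.

[12] M. Freidlin. Some remarks on the Smoluchowski–Kramers approximation. *J. Stat. Phys.*, 117, 2004.

[13] Y.-P. Choi and O. Tse. Quantified overdamped limit for kinetic Vlasov–Fokker–Planck equations with singular interaction forces. *J. Differential Equations*, 330, 2022.

[14] H. Attouch, R. I. Boţ, and D.-K. Nguyen. Fast convex optimization via time scale and averaging of the steepest descent. arXiv:2208.08260, 2022.

[15] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53, 2000.

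[16] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[17] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[18] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.
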